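# Partial meet and ranked revision of fuzzy belief bases without distributivity or compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Richter characterised partial meet revision of fuzzy belief bases by five postulates, assuming a complete distributive lattice of truth-degrees and a logically compact deduction operator. We extend their theorem to every lattice and every downward closed notion of consistency. To do so we select maximal consistent *ideals* and strengthen two postulates; under the original assumptions neither change has any effect. We show that the unmodified theorem holds over a complete lattice of degrees, for all compact deduction operators, exactly when that lattice is *modular*. We then give one further postulate which characterises the operators that select by minimising a monotone ordinal-valued loss. For finite crisp bases it covers all monotone total preorders, and a variant covers the strictly monotone ones. In general it cannot be replaced by universal postulates on a bounded number of inputs.

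## 1 INTRODUCTION

An agent whose beliefs come in degrees can resolve a conflict with new information by weakening some beliefs instead of abandoning them. Booth and Richter [3, 4] showed how to do this in the manner of the partial meet revision of Alchourrón, Gärdenfors and Makinson [1]. Working in Gerla's abstract fuzzy logic [9], they proved that five postulates characterise the resulting operators [3, Theorem 1], generalising Hansson's theorem for crisp bases [11].

Their theorem needs the truth-degrees to form a complete distributive lattice, and it needs deduction to be logically compact. It also leaves the selection function arbitrary, so it does not tell us when the responses to different inputs come from a single preference. Postulates linking different inputs, and the revision of fuzzy theories, are both left to future work in [3].

The closest earlier results keep compactness. Hansson and Wassermann [13] and Pardo, Dellunde and Godo [14] characterise partial meet base revision in compact monotonic logics, the latter including graded logics and multiple inputs. M. M. Ribeiro and Wassermann [18] treat crisp theories in compact non-classical logics. Work which dispenses with compactness, such as [8, 17] and the abstract semantics of [10], addresses AGM-style postulates for belief sets or for bases up to logical equivalence. As for preferences, Hansson [12] studies relational selection on disjunctively closed bases, and J. S. Ribeiro [16] represents base contraction in compact logics by relations on models. Here we order the subbases themselves and assume nothing about connectives.

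We obtain three results.

- A representation theorem holds in any lattice with a downward closed notion of consistency, once remainders are generalised to ideals and two postulates are strengthened (Theorem 1). It covers bases, theories and multiple inputs, and has the theorem of [3] as a special case.
- Both changes are needed. Among complete lattices of degrees, the original theorem holds for all compact deduction operators precisely over the modular ones. In a complete lattice all of whose elements are inputs, ordinary remainders suffice precisely when the upper bound property holds (Theorem 2).
- In the setting of Theorem 1, one further postulate characterises selection by a monotone ordinal-valued loss. Linearly ordered losses in general are characterised by a layering of the inputs, and by the finite instances of the postulate when the inputs fall into finitely many types (Theorems 3 and 4).

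Sect. 2 introduces the setting. Sect. 3 gives the construction together with examples. Sect. 4 characterises it and determines the limits of the original theorem. Sect. 5 deals with ranked selection, and Sect. 6 concludes. We use the axiom of choice freely.

## 2 REVISION SPACES

We keep only that part of a fuzzy deduction system which the postulates mention.

**Definition 1** *A* revision space *is a quadruple $(F,C,B,I)$ where*

*(i) $F$ is a lattice, with order $\sqsubseteq$, join $\sqcup$ and meet $\sqcap$;*

*(ii) $C\subseteq F$ is a downward closed set, whose members are called* consistent*;*

*(iii) $B\subseteq F$ is a set of* items *such that, whenever $x\not\sqsubseteq y$, some $b\in B$ has $b\sqsubseteq x$ and $b\not\sqsubseteq y$;*

*(iv) $I$ is a family of elements of $F$, the* inputs *(repetitions are allowed).*

*The space is* complete *if $F$ is a complete lattice. It is* compact *if, in addition, the join of every non-empty directed subset of $C$ is in $C$.*

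An *operator for* $u\in F$ assigns an element $u\star i$ of $F$ to each input $i$. We write ${\downarrow}x=\{y\mid y\sqsubseteq x\}$. An *ideal* is a non-empty downward closed subset of $F$ which is closed under $\sqcup$. It is *principal* if it has the form ${\downarrow}x$.

A lattice is *modular* if $x\sqsubseteq z$ implies $x\sqcup(y\sqcap z)=(x\sqcup y)\sqcap z$. Distributive lattices are modular, and so is the non-distributive lattice of subspaces of $\mathbb R^2$. By Dedekind's theorem (see [6]), every non-modular lattice contains elements $a\sqsubset c$ and $d$ with $a\sqcup d=c\sqcup d$ and $a\sqcap d=c\sqcap d$.

### 2.1 CONCRETE EXAMPLES

#### 2.1.1 Fuzzy Bases

Let $L$ be a non-empty set of formulas and $W$ a complete lattice of degrees. A fuzzy base is a map $L\to W$, and bases are ordered pointwise. The base $(\phi/a)$ gives degree $a$ to $\phi$ and the least degree to all other formulas. A *deduction operator* is a monotone, idempotent map $D$ on bases with $v\sqsubseteq D(v)$. A base $v$ is consistent if $D(v)$ is not the greatest base $u_\bot$.

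Taking the bases $(\phi/a)$ as both items and inputs gives the *base space* of $(L,W,D)$. If $D$ is logically compact in the sense of [3, 9], that is, if directed joins of consistent bases are consistent, then this space is compact. Allowing every base as an input gives multiple revision. When $W=\{0,1\}$ we identify bases with sets of formulas.

Any downward closed set $C$ of bases with $u_\bot\notin C$ arises from a deduction operator: put $D(v)=v$ for $v\in C$ and $D(v)=u_\bot$ otherwise. In examples it is therefore enough to specify $C$.

#### 2.1.2 Fuzzy Theories

The fixed points of $D$ form a complete lattice, with pointwise meets and with $D(v\sqcup w)$ as the join of $v$ and $w$. Taking the theories $D(\phi/a)$ as items and inputs gives the *theory space*. For Definition 1(iii), if $x(\phi)\not\le y(\phi)$ then the item $D(\phi/x(\phi))$ is below $x$ and not below $y$. This lattice can fail to be modular even for $W=[0,1]$.

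## 3 REVISION BY IDEAL REMAINDERS

Fix a revision space and an element $u$. For each input $i$ put
$$K_i=\{x\sqsubseteq u\mid x\sqcup i\text{ is consistent}\}.$$
This set is downward closed. It is non-empty iff $i$ is consistent, since in that case it contains $u\sqcap i$. Its maximal elements are the *remainders*, and they form the set $u\perp i$.

In a complete space, *partial meet revision* is defined as in [3]. One selects a non-empty subset of $u\perp i$, depending only on the set $u\perp i$, takes its meet, and joins $i$ to the result. If $u\perp i=\emptyset$ the result is $u\sqcup i$.

Without compactness a consistent input may have no remainders. We deal with this by the standard order-theoretic device of passing to ideals [6].

**Definition 2** *An* ideal remainder *for $i$ is an ideal which is maximal, under inclusion, among the ideals contained in $K_i$. The set of these is denoted by $R_i$.*

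**Proposition 1** *(i) $\bigcup R_i=K_i$. Hence $R_i=R_j$ iff $K_i=K_j$, and $R_i\neq\emptyset$ iff $i$ is consistent.*

*(ii) Let $A\in R_i$ and $y\sqsubseteq u$. Then $y\in A$ iff $x\sqcup y\in K_i$ for all $x\in A$.*

*(iii) ${\downarrow}x\in R_i$ iff $x\in u\perp i$. In a compact space every ideal remainder is principal.*

*Proof.* (i) If $x\in K_i$ then ${\downarrow}x$ is an ideal contained in $K_i$. The union of a non-empty chain of such ideals is another, so Zorn's Lemma extends ${\downarrow}x$ to a member of $R_i$.

(ii) The condition is necessary since $A$ is closed under joins. If it holds, then $\bigcup_{x\in A}{\downarrow}(x\sqcup y)$ is an ideal within $K_i$ which includes $A$ and contains $y$. By maximality it equals $A$.

(iii) If ${\downarrow}x\in R_i$ then clearly $x$ is maximal in $K_i$. Conversely, let $x$ be maximal in $K_i$ and let $A\subseteq K_i$ be an ideal containing $x$. Each $y\in A$ has $x\sqcup y\in K_i$, so $y\sqsubseteq x$. Thus $A={\downarrow}x$.

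Now let the space be compact and $A\in R_i$. The set $\{x\sqcup i\mid x\in A\}$ is a directed subset of $C$, so $\bigsqcup A\in K_i$. Maximality gives $A={\downarrow}\bigsqcup A$. □

**Definition 3** *An* ideal selection function *$\gamma$ assigns to each non-empty set $R_i$ a non-empty subset $\gamma(R_i)$ whose intersection has a greatest element, written $c_i$. If $R_i=\emptyset$ we put $c_i=u$. The operator*
$$u\star_\gamma i=c_i\sqcup i$$
*is called an operator of* ideal partial meet revision.

In a complete lattice the intersection of the ideals ${\downarrow}x$, $x\in X$, is ${\downarrow}\bigsqcap X$. So Proposition 1(iii) shows that **in a compact space, ideal partial meet revision is exactly partial meet revision**.

The next identity is proved in [3, Proposition 6] using distributivity. In fact it follows from maximality alone.

**Proposition 2** *$u\sqcap(u\star_\gamma i)=c_i$.*

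*Proof.* This is immediate if $i$ is inconsistent. Otherwise let $y=u\sqcap(c_i\sqcup i)$, so that $c_i\sqsubseteq y$. Take $A\in\gamma(R_i)$ and $x\in A$. We have $x\sqcup y\sqcup i\sqsubseteq x\sqcup c_i\sqcup i$, and the right side is consistent because $x\sqcup c_i\in A$. By Proposition 1(ii), $y\in A$. As $A$ was arbitrary, $y\sqsubseteq c_i$. □

### 3.1 EXAMPLES

#### 3.1.1 A Base With No Remainders

Let $W=\{0,1\}$ and $u=L=\{p_2,p_3,\dots\}$. Give $p_n$ the weight $1/n$, and call a set consistent if its total weight is less than 1. Allow every set as an input. Any consistent set can be consistently enlarged, so $u\perp i$ is always empty. Ordinary partial meet revision therefore always returns the inconsistent set $L$.

Let $i$ be consistent and $p_n\notin i$. There is a consistent $v\supseteq i$ with $v\cup\{p_n\}$ inconsistent. To find it, add formulas of weight below $1/n$ to $i$, one at a time, for as long as the total is below $1-1/n$. The process stops because the harmonic series diverges.

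An ideal remainder containing $v$ contains $i$ and omits $\{p_n\}$. So the ideal remainders containing $i$ have intersection ${\downarrow}i$. The same $v$ shows that $K_i\ne K_j$ whenever $p_n\in j$, so distinct consistent inputs have distinct sets $R_i$. Selecting the ideal remainders which contain $i$ is thus an ideal selection function, and it returns the consistent result $i$.

Ideal selection functions need not always exist. If $F=[0,1]$, $C=[0,1)$, $u=1$ and $i=0$, then the only ideal remainder is $[0,1)$, which has no greatest element. By Theorem 1 below, the postulates are unsatisfiable in exactly those cases where no ideal selection function exists.

#### 3.1.2 Theories in Probability Logic

Consider the logic of lower envelopes [3, Sect. 2.1.4], where $D(v)$ is the pointwise infimum of the probability functions above $v$. Let there be a single propositional variable $q$.

A theory can then be identified with the closed interval of values which it allows for the probability of $q$. The empty interval is the inconsistent theory. The order is reverse inclusion, join is intersection, and meet is convex hull. The items and inputs are the intervals $[a,1]$, $[0,a]$ and $\emptyset$.

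Let $u=\{0\}$ and $i=[a,1]$ with $a>0$. Then $K_i=\{[0,t]\mid a\le t\le1\}$, and the only remainder is $[0,a]$. So $u\star i=\{a\}$: the probability of $q$ rises just as far as the input demands.

## 4 CHARACTERISING IDEAL PARTIAL MEET REVISION

In our notation the postulates of [3] read as follows, with $i,j$ ranging over inputs and $b$ over items.

**(F1)** $i\sqsubseteq u\star i$ (Success)

**(F2)** If $i$ is consistent then so is $u\star i$ (Consistency)

**(F3)** $u\star i\sqsubseteq u\sqcup i$ (Inclusion)

**(F4)** If $b\sqsubseteq u$ and $b\not\sqsubseteq u\star i$, then some consistent $w$ with $u\star i\sqsubseteq w\sqsubseteq u\sqcup i$ has $w\sqcup b$ inconsistent (Relevance)

**(F5)** If $K_i=K_j$ then $u\sqcap(u\star i)=u\sqcap(u\star j)$ (Uniformity)

We also use stronger forms of two of them.

**(F3⁺)** $u\star i\sqsubseteq(u\sqcap(u\star i))\sqcup i$ (Strong Inclusion)

**(F4⁺)** As (F4), with $w$ of the form $v\sqcup i$ for some $v\sqsubseteq u$ (Strong Relevance)

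(F3⁺) asks that the result contain nothing beyond the input and the retained part of $u$. (F4⁺) asks that the reason for giving up $b$ be assembled from the input and a part of $u$. Conditions of this kind occur in the negation-free revision of crisp theories [18], and we claim no novelty for the crisp compact case of the next theorem. Its proof uses the canonical selection function of [1, 11].

**Theorem 1** *Let $u$ be an element of any revision space and let $\star$ be an operator for $u$. Then $\star$ is an operator of ideal partial meet revision iff it satisfies (F1), (F2), (F3⁺), (F4⁺) and (F5). If $F$ is modular, these postulates are jointly equivalent to (F1)–(F5). If the space is compact, the word "ideal" may be omitted.*

*Proof.* Let $\star=\star_\gamma$. (F1) is immediate, and (F2) holds because $c_i\in K_i$ for consistent $i$. (F3⁺) follows from Proposition 2, and (F5) from Propositions 1(i) and 2.

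For (F4⁺), let $b\sqsubseteq u$ and $b\not\sqsubseteq c_i\sqcup i$. Then $c_i\neq u$, so $i$ is consistent. Since $b\not\sqsubseteq c_i$, some $A\in\gamma(R_i)$ omits $b$. By Proposition 1(ii) there is $x\in A$ with $x\sqcup b\notin K_i$. Put $v=x\sqcup c_i\in A$. Then $v\sqcup i$ is consistent and lies above $u\star i$, while $v\sqcup i\sqcup b$ is inconsistent.

Conversely, suppose that the postulates hold, and put $m_i=u\sqcap(u\star i)$. By (F1) and (F3⁺),
$$u\star i=m_i\sqcup i.\tag{1}$$
It suffices to find $\gamma$ with $c_i=m_i$ for all $i$.

If $i$ is inconsistent then no $v\sqcup i$ is consistent. So (F4⁺) puts every item below $u$ below $u\star i$, and Definition 1(iii) gives $m_i=u$.

If $i$ is consistent then $m_i\in K_i$ by (1) and (F2). Put
$$\gamma(R_i)=\{A\in R_i\mid m_i\in A\}.$$
By Proposition 1(i) this set is non-empty, and by (F5) it depends only on $R_i$. Its intersection contains $m_i$.

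Suppose that the intersection also contains some $y\not\sqsubseteq m_i$. Choose an item $b\sqsubseteq y$ with $b\not\sqsubseteq m_i$. Then $b\sqsubseteq u$ and $b\not\sqsubseteq u\star i$, so (F4⁺) supplies an element $v$. As $m_i\sqsubseteq v\sqcup i$, we have $v\sqcup m_i\in K_i$. By Proposition 1(i), some $A\in R_i$ contains $v\sqcup m_i$. This $A$ is selected, so it contains $b$. Hence $v\sqcup b\in K_i$, contrary to the choice of $v$. So $m_i$ is the greatest element of the intersection.

Finally, (F3⁺) and (F4⁺) always imply (F3) and (F4). If $F$ is modular and $i\sqsubseteq w\sqsubseteq u\sqcup i$, then
$$(u\sqcap w)\sqcup i=(u\sqcup i)\sqcap w=w.$$
Given (F1), we may apply this to $u\star i$ and to the element $w$ of (F4), which yields the converse implications. The compact case was noted after Definition 3. □

We call (F1), (F2), (F3⁺), (F4⁺) and (F5) the *basic postulates*. In a theory space they characterise the ideal partial meet revision of fuzzy theories.

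The original postulates do not achieve this, even in probability logic. In Sect. 3.1.2, change the operator so that it returns $[a,1]$ on each input $[a,1]$ with $a>0$, discarding all prior belief. This preserves (F1), (F2) and (F3⁺). It preserves (F5), since $K_i$ determines each of these inputs. It also preserves (F4), since the discarded items are the intervals $[0,t]$ with $t<1$, and $w=\{1\}$ conflicts with them all. Yet partial meet revision must return $\{a\}$.

We now determine when each of our two modifications is needed. The following condition is the upper bound property of [2], which is derived from compactness in [3, Proposition 5].

**(UB)** For every $u$ and every input $i$, each element of $K_i$ lies below an element of $u\perp i$.

**Theorem 2** *(a) Fix a non-empty set $L$ and a complete lattice $W$. Postulates (F1)–(F5) characterise partial meet revision in the base space of $(L,W,D)$, for every logically compact $D$ and every $u$, iff $W$ is modular.*

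*(b) Consider a complete revision space in which every element is an input. The basic postulates characterise partial meet revision, for every $u$, iff (UB) holds.*

*Proof.* (a) If $W$ is modular then so is $W^L$, and Theorem 1 applies.

Otherwise choose degrees $a<c$ and $d$ with $a\vee d=c\vee d$ and $a\wedge d=c\wedge d=:o$. Fix $\phi\in L$ and call $v$ consistent iff $v(\phi)\le c$. This gives a logically compact deduction operator. Let $u=(\phi/d)$. Every consistent input has $(\phi/o)$ as its only remainder. So there is just one partial meet operator, and it returns $(\phi/a)$ on input $(\phi/a)$.

Change this one value to $(\phi/c)$. (F1)–(F3) still hold because $a\le c\le d\vee a$. (F5) still holds because the retained part is still $(\phi/o)$. An item below $u$ but not below $(\phi/c)$ has the form $(\phi/e)$ with $e\not\le c$, so $w=(\phi/c)$ verifies (F4). The new operator thus satisfies (F1)–(F5) and is not a partial meet operator.

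(b) Assume (UB). Then $u\perp i$ and $K_i$ determine each other, and $u\perp i$ is empty only for inconsistent $i$. By Proposition 1(iii), every partial meet operator is an ideal partial meet operator, so it satisfies the basic postulates. For the converse, repeat the construction in the proof of Theorem 1, admitting only principal ideals to $\gamma(R_i)$. Wherever that proof needs an ideal remainder containing a given element of $K_i$, (UB) provides a principal one.

Now assume the characterisation, and let $x\in K_i$. The input $x\sqcup i$ is consistent. If it had no remainder, every partial meet operator would return $u\sqcup x\sqcup i$. This would be consistent by (F2), making $u$ a remainder after all. So there is some $y\in u\perp(x\sqcup i)$.

Since $y\sqcup x\in K_{x\sqcup i}$, maximality gives $x\sqsubseteq y$. Above $x$ the sets $K_i$ and $K_{x\sqcup i}$ coincide, so $y\in u\perp i$. □

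(UB) is strictly weaker than compactness. For example, take crisp bases over an infinite $L$, with $L$ the only inconsistent set. This space is not compact. But either $u\in K_i$, or each member of $K_i$ lies below a remainder $u\setminus\{p\}$ with $p\in u\setminus i$.

## 5 CHARACTERISING RANKED REVISION

The basic postulates allow unrelated selections for inputs with different sets $K_i$. We now ask when all the selections come from one measure of how much is lost in retreating from $u$.

**Definition 4** *A* loss function *for $u$ is a map $\kappa$ from ${\downarrow}u$ to a linearly ordered set such that*

*(i) $x\sqsubseteq y$ implies $\kappa(y)\le\kappa(x)$;*

*(ii) $\kappa$ attains a minimum $\kappa_i$ on each non-empty $K_i$.*

*Let $\gamma_\kappa(R_i)$ consist of those $A\in R_i$ which contain a minimiser of $\kappa$ on $K_i$. An operator is* ranked *if it equals $\star_{\gamma_\kappa}$ for some $\kappa$ such that $\gamma_\kappa$ is an ideal selection function. It is* well-ranked *if $\kappa$ can be taken ordinal-valued.*

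In a compact space $\gamma_\kappa$ simply selects the remainders of least loss. Ranked revision is then partial meet revision governed by a total preorder in which keeping more is never worse.

An example is the total degree given up, $\kappa(x)=\sum_\theta(u(\theta)-x(\theta))$, for a base of finite support with $W=[0,1]$ and $D$ logically compact. The minimum is attained because $K_i$ is closed: the limit of a convergent sequence in $K_i$ is the directed join of the meets of its tails.

The difficulty in characterising these operators is that $u\star i$ reveals only the meet of the selected remainders. Many selections can have the same meet, so the usual revealed preference argument [19] does not apply directly. Instead we ask that the reasons for giving up items be coordinated across inputs.

For the rest of the section let $\star$ satisfy the basic postulates, and write $m_i=u\sqcap(u\star i)$. Call an input $i$ *conflicting* if $i$ is consistent and $u\sqcup i$ is not. Say that $v\sqsubseteq u$ *respects* an input $j$ if
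$$v\sqsubseteq w\in K_j\quad\text{implies}\quad w\sqcup m_j\in K_j .$$
By (1), this means that any extension of $v$ within $u$ which is consistent with $j$ is also consistent with $u\star j$. It holds vacuously if $v\notin K_j$.

**Definition 5** *Let $H$ be a set of conflicting inputs. A non-empty $J\subseteq H$* leads *$H$ if, for each $i\in J$ and each item $b\sqsubseteq u$ with $b\not\sqsubseteq u\star i$, there is a* witness *$v$ such that*

*(L1) $v\in K_i$ and $v\sqcup b\notin K_i$;*

*(L2) $v$ respects every $j\in J$;*

*(L3) $v\notin K_j$ for every $j\in H\setminus J$.*

*A* layering *is a partition $(J_\lambda)_{\lambda\in\Lambda}$ of the conflicting inputs, indexed by a linear order, in which each $J_\lambda$ leads $\bigcup_{\mu\ge\lambda}J_\mu$.*

Our additional postulate is the following.

**(JR)** Every non-empty set of conflicting inputs has a leading subset (Joint Relevance)

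We write **(JR$_n$)** for its restriction to sets of at most $n$ inputs. For a single input it asks no more than (F4⁺). In general one should think of $J$ as the inputs in $H$ which are cheapest to accommodate. A reason for discarding $b$ must not undermine the response to an equally cheap input, and must not be available for a more expensive one.

The construction below removes leading sets one after another. In this it resembles the tolerance partition of Pearl's System Z [15].

**Theorem 3** *Let $\star$ be an operator for $u$, in any revision space, which satisfies the basic postulates.*

*(a) $\star$ is ranked iff it has a layering.*

*(b) $\star$ is well-ranked iff it satisfies (JR).*

*(c) $\star$ satisfies (JR$_n$) iff its restriction to each set of at most $n$ inputs is ranked.*

*(d) If there are only finitely many distinct sets $K_i$, then $\star$ is ranked iff it satisfies (JR$_n$) for all $n$. In that case it is well-ranked.*

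*Proof.* (a) Suppose that $\kappa$ induces $\star$. Partition the conflicting inputs into the non-empty sets $J_\lambda=\{i\mid\kappa_i=\lambda\}$. Let $i\in J_\lambda$, and let $b\sqsubseteq u$ be an item with $b\not\sqsubseteq u\star i$.

Some selected $A\in R_i$ omits $b$. It contains an $x$ with $\kappa(x)=\lambda$ and, by Proposition 1(ii), a $y$ with $y\sqcup b\notin K_i$. Then $v=x\sqcup y\in A$ satisfies (L1), and $\kappa(v)=\lambda$. If $\kappa_j>\lambda$ then $v\notin K_j$, which is (L3).

For (L2), let $j\in J_\lambda$ and $v\sqsubseteq w\in K_j$. Then $\kappa(w)\le\lambda$, so $w$ minimises $\kappa$ on $K_j$. Take $A'\in R_j$ containing $w$. It is selected, so it contains $c_j$, which equals $m_j$ by Proposition 2. Hence $w\sqcup m_j\in K_j$. So we have a layering.

Conversely, given a layering, let $S_\lambda$ be the set of those $v\sqsubseteq u$ which respect every $j\in J_\lambda$ and lie outside $K_j$ for every $j$ in a later layer. Each $S_\lambda$ is upward closed in ${\downarrow}u$. If $\lambda<\mu$ then $S_\lambda\subseteq S_\mu$, because members of $S_\lambda$ respect the inputs in $J_\mu$ vacuously. Therefore
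$$\kappa(v)=\{\lambda\in\Lambda\mid v\notin S_\lambda\}$$
is an initial segment of $\Lambda$. Initial segments are linearly ordered by inclusion, and $\kappa$ satisfies Definition 4(i).

Fix $i\in J_\lambda$. A member $v$ of $K_i$ belongs to no $S_\mu$ with $\mu<\lambda$. So $\kappa(v)\supseteq\{\mu\mid\mu<\lambda\}$, with equality iff $v\in S_\lambda$. Since $i$ is conflicting, (F1) and (F2) give $u\not\sqsubseteq u\star i$. Thus some item is discarded, and its witness lies in $K_i\cap S_\lambda$. It follows that the minimum is attained, and that
$$\text{the minimisers of }\kappa\text{ on }K_i\text{ are the members of }K_i\cap S_\lambda.\tag{2}$$

We show that $m_i$ is the greatest element of $\bigcap\gamma_\kappa(R_i)$. Let $A$ be selected, and let $v\in A$ be a minimiser. By (2), $v$ respects $i$. For every $x\in A$ we have $x\sqcup v\in K_i$, and so $x\sqcup v\sqcup m_i\in K_i$. Proposition 1(ii) gives $m_i\in A$.

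Next let $y\sqsubseteq u$ with $y\not\sqsubseteq m_i$. Choose an item $b\sqsubseteq y$ with $b\not\sqsubseteq m_i$, a witness $v$ for it, and an $A\in R_i$ containing $v$. This $A$ is selected, by (2). It omits $b$, by (L1), and hence omits $y$.

So $c_i=m_i$, and by (1) the induced operator agrees with $\star$ at $i$.

If $i$ is not conflicting, then either $K_i$ is empty, or $K_i={\downarrow}u$ and $\kappa$ attains its minimum at $u$. In both cases every ideal partial meet operator returns $u\sqcup i$, and by Theorem 1 this includes $\star$.

(b) If $\kappa$ is ordinal-valued, the layering obtained in (a) is well-ordered. Given a non-empty set $H$ of conflicting inputs, let $J_\lambda$ be the first layer which meets it. Then $H\cap J_\lambda$ leads $H$, with the same witnesses.

Conversely, assume (JR). By transfinite recursion let $J_\alpha$ lead the set of conflicting inputs outside $\bigcup_{\beta<\alpha}J_\beta$, for as long as that set is non-empty. The process ends because each $J_\alpha$ is non-empty, and it gives a layering indexed by an ordinal. The initial segments of an ordinal are ordinals, so the loss function built in (a) is ordinal-valued.

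(c) Restricting $I$ gives another revision space, preserves the basic postulates, and does not affect whether $J$ leads $H$. Under (JR$_n$), a restriction to at most $n$ inputs satisfies (JR), so it is ranked by (b). Conversely, if the restriction to a non-empty finite set $H$ of conflicting inputs is ranked, it has a finite layering by (a). The first layer leads $H$.

(d) Restrictions of ranked operators are ranked, so necessity follows from (c). For sufficiency, note that $K_i=K_j$ implies $m_i=m_j$ by (F5), so Definition 5 does not distinguish such inputs. Given $H$, choose one representative for each set $K_i$ with $i\in H$. This finite set has a leading subset, and the members of $H$ which that subset represents lead $H$. So (JR) holds and (b) applies. □

Part (d) covers every finite crisp base, and every base of finite support over a finite $W$, whatever the deduction operator.

One may also want keeping strictly more to be strictly better, as in Hansson's maximizing relations [12]. Call an operator *strictly ranked* if it is induced by a loss function for which $x\sqsubset y$ implies $\kappa(y)<\kappa(x)$. The corresponding condition on witnesses is:

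*(L4) $v$ is maximal in $K_j$ for each $j\in J$ with $v\in K_j$.*

**Theorem 4** *Parts (a) and (c) of Theorem 3, and the equivalence in part (d), hold for strictly ranked operators when (L4) is added to Definition 5.*

*Proof.* Suppose that $\kappa$ is strict. The witness $v$ constructed in (a) minimises $\kappa$ on each $K_j$, $j\in J_\lambda$, which contains it. It is therefore maximal there, and (L4) holds.

Conversely, add to the definition of $S_\lambda$ the requirement (L4) for $J=J_\lambda$. These sets are still upward closed, still increase with $\lambda$, and still contain the witnesses. So the proof of (a) gives a loss function $\kappa$ inducing $\star$. By (2), its minimisers on $K_i$, for conflicting $i$, are maximal in $K_i$.

Let $N$ be the set of all these minimisers. If $v\sqsubset w\in N$ then $\kappa(w)<\kappa(v)$, since $v$ is a non-maximal member of a set $K_i$ on which $w$ is a minimiser.

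Extend the reverse of the order of ${\downarrow}u$ to a linear order, and adjoin a greatest element $\infty$. Put $\rho(v)=\infty$ for $v\in N$ and $\rho(v)=v$ otherwise. Let $\kappa'=(\kappa,\rho)$, ordered lexicographically.

If $v\sqsubset w$ and $\kappa(v)=\kappa(w)$, then $w\notin N$, so $\rho(w)<\rho(v)$. Thus $\kappa'$ is strict. For each conflicting input it has the same minimisers as $\kappa$, because $\rho$ is constant on $N$. For the other consistent inputs its minimum is attained at $u$. So $\kappa'$ induces $\star$.

This proves (a). The passages between layerings and leading subsets in the proof of Theorem 3 preserve (L4), so the other two statements follow as before. □

It remains to justify the quantification over sets of inputs in (JR). We use a cycle argument of a kind familiar from other forms of revision [5, 7].

**Proposition 3** *(a) For each $n\ge2$ there are a crisp base space with $L$ finite and a partial meet operator which is not ranked, but which agrees on any $n$ inputs with some strictly ranked operator.*

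*(b) There are a compact crisp base space and a partial meet operator which satisfies every (JR$_n$) and is not ranked.*

*Proof.* (a) Let $u=\{p_0,\dots,p_n\}$ and $L=u\cup\{q_0,\dots,q_n\}$, with indices modulo $n+1$. The consistent sets are the subsets of $u$, of the sets $\{q_k,p_k\}$, and of the sets $\{q_k,p_{k+1}\}$.

The conflicting inputs are the $q_k$, with remainders $\{p_k\}$ and $\{p_{k+1}\}$. Always select $\{p_k\}$. A loss function inducing this operator would satisfy $\kappa(\{p_k\})<\kappa(\{p_{k+1}\})$ for all $k$, which is impossible.

Any $n$ inputs omit some $q_k$. Give larger subsets of $u$ smaller loss, and let the loss on singletons increase along $p_{k+1},p_{k+2},\dots,p_k$. The resulting strictly ranked operator differs from ours only at $q_k$.

(b) Let $u=\{p_0,p_1,\dots\}$ and $L=u\cup\{q_0,q_1,\dots\}$. The consistent sets are the subsets of $u$, of $\{q_0,p_k\}$ for $k\ge0$, and of $\{q_k,p_0\}$ and $\{q_k,p_k\}$ for $k\ge1$. Every inconsistent set has a finite inconsistent subset, so the space is compact.

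Select all remainders for $q_0$, so that nothing is retained. Select $\{p_0\}$ for each other $q_k$. A loss function inducing this operator would satisfy $\kappa(\{p_0\})<\kappa(\{p_k\})$ for all $k\ge1$. It would then retain $p_0$ on input $q_0$, a contradiction.

Given finitely many inputs, choose distinct $s,t\ge1$ such that $q_s$ and $q_t$ are not among them. Give loss 0 to sets of size at least two, loss 1 to $\{p_s\}$ and $\{p_t\}$, loss 2 to $\{p_0\}$, loss 3 to the other singletons, and loss 4 to $\emptyset$. This induces the operator on the given inputs, so Theorem 3(c) applies. □

By part (a), no collection of postulates of the form "for all inputs $i_1,\dots,i_n$, these inputs and their results satisfy such-and-such a condition", with $n$ fixed, characterises the ranked or the strictly ranked operators across all finite spaces. This is so even if the conditions may refer freely to $u$ and to the space. By part (b), the finiteness assumption in Theorem 3(d) cannot be dropped.

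## 6 CONCLUSION

The characterisation of partial meet fuzzy base revision extends to any lattice with a downward closed notion of consistency, provided that we use ideal remainders and the strong forms of Inclusion and Relevance. For the unmodified theorem, the exact requirement on a complete lattice of degrees is modularity. Adding Joint Relevance to the basic postulates singles out the operators which minimise an ordinal-valued loss.

Two questions remain. Theorem 1 reduces the satisfiability of the postulates in a non-compact logic to the existence of an ideal selection function, and it would be useful to decide this for particular logics. Also, for general linearly ordered losses and infinitely many sets $K_i$, our characterisation quantifies over layerings of the inputs. We have not obtained a more direct one, nor a characterisation of the operators given by continuous real-valued losses.

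## References

[1] C. Alchourrón, P. Gärdenfors and D. Makinson, On the logic of theory change: Partial meet contraction and revision functions, *Journal of Symbolic Logic* **50** (1985) 510–530.

[2] C. Alchourrón and D. Makinson, Hierarchies of regulations and their logic, in: *New Studies in Deontic Logic*, Reidel (1981).

[3] R. Booth and E. Richter, On revising fuzzy belief bases, in: *Proceedings of UAI'03* (2003); arXiv:1212.2444.

[4] R. Booth and E. Richter, On revising fuzzy belief bases, *Studia Logica* **80** (2005) 29–61.

[5] J. Ben-Naim, Lack of finite characterizations for the distance-based revision, in: *Proceedings of KR'06* (2006).

[6] B. A. Davey and H. A. Priestley, *Introduction to Lattices and Order*, 2nd ed., Cambridge University Press (2002).

[7] J. Delgrande, P. Peppas and S. Woltran, General belief revision, *Journal of the ACM* **65**(5) (2018).

[8] F. M. Falakh, S. Rudolph and K. Sauerwald, AGM belief revision, semantically, arXiv:2112.13557.

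[9] G. Gerla, *Fuzzy Logic: Mathematical Tools for Approximate Reasoning*, Kluwer Academic Publishers (2001).

[10] D. Grimaldi, M. V. Martinez and R. O. Rodriguez, An abstract worlds semantic framework for belief change operators, arXiv:2606.02163 (2026).

[11] S. O. Hansson, Reversing the Levi identity, *Journal of Philosophical Logic* **22** (1993) 637–669.

[12] S. O. Hansson, Changes of disjunctively closed bases, *Journal of Logic, Language and Information* **2** (1993) 255–284.

[13] S. O. Hansson and R. Wassermann, Local change, *Studia Logica* **70** (2002) 49–76.

[14] P. Pardo, P. Dellunde and L. Godo, Base belief change for finitary monotonic logics, in: *Selected Papers of CAEPIA 2009*, Springer (2010).

[15] J. Pearl, System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning, in: *Proceedings of TARK'90* (1990).

[16] J. S. Ribeiro, Semantic constructions for belief base contraction: Partial meet vs smooth kernel, in: *Proceedings of KR'24* (2024).

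[17] J. S. Ribeiro, A. Nayak and R. Wassermann, Towards belief contraction without compactness, in: *Proceedings of KR'18* (2018).

[18] M. M. Ribeiro and R. Wassermann, Minimal change in AGM revision for non-classical logics, in: *Proceedings of KR'14* (2014).

[19] M. K. Richter, Revealed preference theory, *Econometrica* **34** (1966) 635–645.
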